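# The minimax risk for a distribution function with bounded density under entropy loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution function on $(0,1)$ with density at most $M\ge 2$ is estimated from $n$ observations under the asymmetric entropy loss. Without the bound on the density, the best invariant estimator is minimax. We prove that the bound lowers the minimax risk by an amount of exact order $1/(n\log^*(Mn))$, uniformly for $n\ge C_0\log^*M$. Here $\log^*$ is the inverse of the tower function and $C_0$ is an absolute constant. For fixed $M$ and $n\to\infty$, the minimax risk is therefore
$$\frac{\ln(2\pi n)-2}{2n}-\Theta\Big(\frac1{n\log^*n}\Big).$$
For this loss, the binomial entropy loss and squared error loss, the reduction is at least of order $n^{-2}$ when $n\ge C_0\log^*M$, and is exponentially small in $\log^*M$ when $\log^*M\ge C_0n$.

## 1. Introduction

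Aggarwal (1955) found the best estimators of a continuous distribution function $F$ among those that are invariant under monotone transformations. Their minimaxity was established much later, by Yu and Chow (1991) and Yu (1992). We consider losses of the form
$$L(F,d)=\int l(F(t),d(t))\,dF(t),\tag{1.1}$$
where $l$ is one of
$$l_1(x,y)=\frac xy-\ln\frac xy-1,\qquad l_2(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y},\qquad l_3(x,y)=(x-y)^2 .$$
Mohammadi and van Zwet (2002) treated the entropy losses $l_1$ and $l_2$ (the latter with a factor $n$, which we omit). They showed that the best invariant estimator $d_0$ is the same as for $l_3$, and that it is minimax over the absolutely continuous distributions. Jafari Jozani et al. (2014) cover further losses.

These proofs use distributions concentrated on very small sets. They do not say what invariance costs when such distributions are excluded. Let $\Theta_M$ be the class of distributions on $(0,1)$ with a density bounded by $M$. Write $R_n^0$ for the constant risk of $d_0$, and put
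$$\Delta_n(M)=R_n^0-\inf_d\sup_{F\in\Theta_M}R(F,d).\tag{1.2}$$
For a bounded normal mean, the corresponding quantity was studied by Bickel (1981).

Brown (1988) and Yu (1989) proved inadmissibility of best invariant estimators under Cramér–von Mises losses. Brown's improvement uses a fixed point of the sample space, and it vanishes when all the mass lies on one side of that point. Golubev and Levit (1996) obtained second order minimax results for smooth $F$. No smoothness is assumed here.

For $x\ge2$, let $\log^*x$ be the number of times that $\log_2$ must be applied to $x$ to reach a value at most 1. Our main result is that under the loss $l_1$,
$$\frac{c}{n\log^*(Mn)}\le\Delta_n(M)\le\frac{C}{n\log^*(Mn)}\qquad\text{for } M\ge2,\ n\ge C_0\log^*M,\tag{1.3}$$
with absolute constants $c$, $C$ and $C_0$. Thus the inverse tower function occurs in the minimax risk already for densities bounded by 2. The quantity $n\Delta_n(2)$ tends to zero, but more slowly than the reciprocal of any iterated logarithm of $n$.

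Towers are known in related problems. Jakobsen (2015) and Gravin et al. (2022) constructed random increasing sequences whose subsequences of equal length are nearly indistinguishable, and showed that these require a range of tower size. Lemma 4.1 below is a version of their existence result. Their impossibility bounds do not give (1.3), which requires an improvement of the right order as the height of the tower grows. The function $\log^*$ also governs private learning of thresholds; see Bun et al. (2015), Alon et al. (2019) and Cohen et al. (2023). Repeatedly replacing an ordered set by a path in its search tree is an idea used by Kaplan et al. (2020), related to that of Cole and Vishkin (1986). We use it to produce data-dependent points that can play the part of Brown's fixed point.

Section 2 contains the risk identities that we need. In Section 3 we construct an estimator that improves on $d_0$ uniformly over $\Theta_M$. In Section 4 we construct a matching prior, prove (1.3), and show for all three losses that a transition occurs when $n$ is of order $\log^*M$.

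## 2. The best invariant estimator

Let $X_1,\dots,X_n$ be a sample from $F$. An estimate is a nondecreasing function from $(0,1)$ into $[0,1]$. Throughout, $M\ge 2$ and
$$k=\log^*(Mn).$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

Let $T$ be a further independent observation, and put $U=F(T)$. Then $R(F,d)=E\,l(U,d(T))$. If $J$ is the rank of $T$ among the $n+1$ points, then
$$d_0(T)=E(U\mid J)=\frac J{n+2}.$$
Since $U$ and $J$ are uniformly distributed, Stirling's formula gives, under $l_1$,
$$R_n^0=1+\frac{\ln (n+1)!}{n+1}-\ln(n+2)=\frac{\ln(2\pi n)-2}{2n}+O\Big(\frac{\ln n}{n^2}\Big).\tag{2.1}$$

Each loss has the form $l(x,y)=\Psi(x)-\Psi(y)-\Psi'(y)(x-y)$, with $\Psi''(x)$ equal to $x^{-2}$, $\{x(1-x)\}^{-1}$ and $2$, respectively. Consequently
$$l(x,y)-l(x,y')=(x-y)\{\Psi'(y')-\Psi'(y)\}-l(y,y').\tag{2.2}$$

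**Lemma 2.1.** *Give $F$ a prior on $\Theta_M$. Let $Z=\{z_1<\dots<z_{n+1}\}$ be a sample of size $n+1$ from $F$, and put $U_j=F(z_j)$ and*
$$e_j=(n+2)E(U_j\mid Z)-j .$$
*Under $l_1$,*
$$\Delta_n(M)\le\frac Cn\sum_{j=1}^{n+1}\frac{\|e_j\|_4^2}{j^2}.\tag{2.3}$$
*Under each of the three losses, $\Delta_n(M)\le C\max_j\|e_j\|_4^2$.*

*Proof:* Take $Z=\{X_1,\dots,X_n,T\}$. The rank $J$ is independent of $(F,Z)$, so the posterior mean of $U$ is $\mu=(J+e_J)/(n+2)$. By (2.2) with $y=\mu$, every estimator has Bayes risk at least
$$E\,l(U,\mu)=R_n^0-E\,l(\mu,d_0(T)).$$
Hence $\Delta_n(M)\le E\,l(\mu,d_0(T))$. For $l_2$ and $l_3$ this is at most $Ee_J^2$, because $l_2(x,y)\le (x-y)^2/\{y(1-y)\}$.

For $l_1$ it equals $(n+1)^{-1}\sum_jE\varphi(1+e_j/j)$, where $\varphi(x)=x-1-\ln x$. Outside the event $A=\{e_j/j<-1/2\}$ we have $\varphi(1+e_j/j)\le(e_j/j)^2$.

Put $Y=(n+2)U_j/j$. Then $EY^2\le2$. Markov's inequality for a binomial variable gives $P(Y<x)\le x$, and hence $\|\varphi(Y)\|_2\le C$. By the inequalities of Jensen, Cauchy–Schwarz and Markov,
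$$E\{\varphi(1+e_j/j)1_A\}\le E\{\varphi(Y)1_A\}\le C\,P(A)^{1/2}\le C\|e_j/j\|_4^2 .$$
This proves (2.3), which also implies the last assertion for $l_1$. $\square$

## 3. Improving on the best invariant estimator

A gap of the sample that contains a prescribed point tends to have larger probability content than other gaps. We shall use this effect for points that are determined by observations of distant rank.

Number the gaps of a set $Z=\{z_1<\dots<z_\nu\}\subset(0,1)$ from $0$ to $\nu$, so that $z_i$ separates gaps $i-1$ and $i$. A *landmark* consists of two positive integers $a,b$ and a measurable rule. The rule looks only at the $a$ smallest and the $b$ largest points of $Z$, called the *guards*, and does not depend on $\nu$. It returns either a point $x\in(0,1)$ or nothing.

If $\nu\ge a+b$ and a point $x$ is returned, define its *position*, *clearance* and *tent* by
$$\gamma=\#\{i:z_i<x\},\qquad \rho=\big(\min\{\gamma-a,\ \nu-b-\gamma\}\big)_+,\qquad \tau_g(Z)=\big(\rho/8-|g-\gamma|\big)_+ .$$
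Otherwise put $\tau_g(Z)=0$ for all $g$. The definition implies that
$$\tau_{i-1}(Z)=\tau_i(Z)=0\quad\text{whenever $z_i$ is a guard.}\tag{3.1}$$

For a family of $\Lambda$ landmarks, let $v_g(Z)$ be the maximum of their tents at $g$, and put
$$V(Z)=\sum_gv_g(Z),\qquad S(Z)=\#\{g:v_g(Z)>0\}.$$
Note that $v_0=v_\nu=0$.

**Lemma 3.1.** *For every $Z$,*
$$\sum_{i=1}^{\nu}v_{i-1}(Z\setminus\{z_i\})\ge V(Z)+\frac{S(Z)}4-\frac\Lambda2 .$$

*Proof:* Write $v_g=v_g(Z)$. Deleting $z_i$ merges gaps $i-1$ and $i$ into a gap with number $i-1$.

Consider a landmark whose tent is positive at one of these two gaps. By (3.1), $z_i$ is not one of its guards, so the deletion does not change the point $x$. The clearance decreases by at most 1. The distance from the merged gap to the new position is the smaller of the two former distances. Therefore
$$v_{i-1}(Z\setminus\{z_i\})\ge\max(v_{i-1},v_i)-\tfrac18\,1\{\max(v_{i-1},v_i)>0\}.$$
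The sum of the right-hand side over $i$ is at least
$$V+\tfrac12\sum_i|v_i-v_{i-1}|-\tfrac14S .$$

Suppose that $v_g>0$ and that $g$ is not the position of any landmark. One step from $g$ towards the position of a maximizing tent increases $v$ by at least 1. Distinct $g$ give distinct increments, since $g$ is the end of the increment at which $v$ is lower. Thus $\sum_i|v_i-v_{i-1}|\ge S-\Lambda$. $\square$

Let $Z_\nu$ denote a sample of size $\nu$ from $F$. If $t$ has rank $j$ in $Z=\{X_1,\dots,X_{\nu-1},t\}$, define
$$h_\nu(t)=v_{j-1}(Z)-v_j(Z).$$

**Lemma 3.2.** *Let $1\le\nu\le n+1$. Then $|h_\nu|\le1$, the function $h_\nu$ is nondecreasing between consecutive observations, and*
$$\nu\,E\big[\{(n+2)U-J\}h_\nu(T)\big]\ge EV(Z_{\nu+1})-EV(Z_\nu)+\frac{ES(Z_{\nu+1})}4-\frac\Lambda2 .\tag{3.2}$$

*Proof:* All tents are 1-Lipschitz in $g$, so $|h_\nu|\le1$.

Let $t$ increase while its rank $j$ stays fixed. By (3.1), landmarks for which $t$ is a guard do not affect $v_{j-1}$ or $v_j$. Any other landmark has a fixed point $x$, and its tent changes only when $t$ passes $x$. At that moment $(\tau_{j-1},\tau_j)$ changes from
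$$\big((\rho/8-1)_+,\ \rho/8\big)\quad\text{to}\quad\big(\rho'/8,\ (\rho'/8-1)_+\big),$$
where $|\rho'-\rho|\le1$. Hence $v_{j-1}$ does not decrease and $v_j$ does not increase.

Let $J'$ be the rank of $T$ among $X_1,\dots,X_{\nu-1},T$. Given these variables, the mean of $(n+2)U-J$ is $(\nu+1)U-J'$. Write $U_1<\dots<U_\nu$ for the values of $F$ on $Z_\nu$, with $U_0=0$ and $U_{\nu+1}=1$. By exchangeability and summation by parts, the left side of (3.2) equals
$$E\sum_{j=1}^\nu\{(\nu+1)U_j-j\}(v_{j-1}-v_j)=(\nu+1)E\sum_{g=0}^\nu(U_{g+1}-U_g)v_g-EV(Z_\nu),$$
where $v_g=v_g(Z_\nu)$.

An additional observation falls in gap $g$ with probability $U_{g+1}-U_g$. By exchangeability, the first term on the right is therefore $E\sum_{i=1}^{\nu+1}v_{i-1}(Z_{\nu+1}\setminus\{z_i\})$. Apply Lemma 3.1. $\square$

We now need a small family of landmarks whose tents cover many gaps. Put
$$B=2^{17},\qquad G=\lceil M\rceil(n+2)^2,\qquad D_0=\{i/G:0<i<G\}.$$
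Call $Z$ *separated* if it avoids $D_0$ and there is an element of $D_0$ between any two of its points.

**Lemma 3.3.** *There is an absolute constant $C_1$ with the following property. Let $m\ge C_1k$ be a multiple of $B$, and let $b_0\ge0$ be an integer. There is a family of $\Lambda=12m/B$ landmarks, all with $a\ge m$ and $b\ge b_0$, such that $S(Z)\ge m/64$ for every separated $Z$ with at least $13m+b_0$ points.*

*Proof:* We make the $m$ smallest and the $b_0$ largest points guards of every landmark and otherwise ignore them. Ranks, positions and numbers of guards below refer to the remaining $\ell$ points. Write $z_i$ for the $i$th smallest and $z^i$ for the $i$th largest of these.

*Search paths.* A finite set $A\subset(0,1)$ has a binary search tree. It is obtained by splitting $(0,1)$ at the lower median of $A$ and continuing in the two open subintervals. Any two intervals of this tree are nested or disjoint. Let $\pi(A,x)\subset A$ be the set of splitting points met in the search for $x$. Then
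$$|\pi(A,x)|\le\lceil\log_2(|A|+1)\rceil .$$
Every component of $(0,1)\setminus\pi(A,x)$ is an interval of the tree. If $x\notin A$, the component containing $x$ contains no element of $A$.

*The landmarks.* There are $s=m/B$ rounds. In round $r$, let $A_r$ be a set of least cardinality among those of $D_0,\dots,D_{r-1}$ that meet $(z_{2rB},z^{2rB})$. Take the earliest in case of ties, and take $D_0$ if there is none. Put
$$D_r^-=\pi(A_r,z_{(2r+1)B}),\qquad D_r^+=\pi(A_r,z^{(2r+1)B}),\qquad D_r=D_r^-\cup D_r^+ .$$
By induction, $A_r$ depends only on the $2rB$ smallest and the $2rB$ largest points. Since $(2r+1)B\le3m$, the following rules define twelve landmarks for each round. A rule returns nothing if the specified point does not exist.

| Point returned | $a$ | $b$ |
|---|---|---|
| largest element of $D_r^-$ below $z^{4m}$ | $(2r+1)B$ | $4m$ |
| largest element of $D_r^+$ below $z^{4m}$ | $2rB$ | $4m$ |
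| smallest element of $D_r^+$ above $z_{4m}$ | $4m$ | $(2r+1)B$ |
| smallest element of $D_r^-$ above $z_{4m}$ | $4m$ | $2rB$ |
| $i$th smallest element of $D_r$, $1\le i\le8$ | $(2r+1)B$ | $(2r+1)B$ |

Now let $Z$ be separated, with $\ell\ge12m$. Put $I=(z_{4m},z^{4m})$, so that $D_0$ meets $I$. Say that round $r$ *survives* if $D_r$ meets $I$.

*Case 1: more than $s/2$ rounds survive.* Put $f(x)=2\lceil\log_2(x+1)\rceil$. If $D_r$ meets $I$, it is a candidate in every later round $r'$, and so $|D_{r'}|\le f(|D_r|)$.

The function $f$ is nondecreasing, $f(8)=8$, $f(x)<x$ for integers $x>8$, and $f(f(x))\le\log_2x$ for large $x$. Its iterates starting at $G$ are therefore at most 8 after $Ck$ steps. If $C_1$ is large enough, some surviving round thus has $|D_r|\le8$. An element of $D_r\cap I$ is then a landmark with clearance at least $m$, and $S(Z)\ge m/8$.

*Case 2: at least $s/2$ rounds do not survive.* We claim that for each such round $r$ there is a landmark with
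$$\rho\ge B\quad\text{and}\quad \min\big\{|\gamma-2rB|,\ |\gamma-(\ell-2rB)|\big\}\le\rho .\tag{3.3}$$
We shall use the following consequence of $\ell\ge12m$: a landmark in one of the first two rows of the table with $a\le\gamma<4m$ has $\rho=\gamma-a$.

Suppose first that $A_r$ misses $I$. Then $A_r=D_{r'}$ for some $1\le r'<r$, and this set meets $(z_{2rB},z^{2rB})$. By symmetry, assume that it meets $(z_{2rB},z_{4m})$. Its largest element below $z^{4m}$ is a landmark of round $r'$ with $2rB\le\gamma<4m$ and $a\le(2r-1)B$. This landmark satisfies (3.3).

Suppose next that $A_r$ meets $I$. Since $D_r$ misses $I$, there are components $I^\pm$ of $(0,1)\setminus D_r^\pm$ containing $I$. Both are intervals of the tree of $A_r$, so they are nested. By symmetry, assume $I^+\subset I^-$.

The interval $I^-$ contains an element of $A_r$, so it does not contain $z_{(2r+1)B}$. The left endpoint of $I^+$ therefore lies between $z_{(2r+1)B}$ and $z_{4m}$. This endpoint is the landmark in the second row of the table, and $\rho=\gamma-2rB\ge B$. This proves (3.3).

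Consider the intervals $[\gamma-\rho,\gamma+\rho]$ of the landmarks found in this way. Selecting greedily in order of decreasing length gives a disjoint subfamily whose threefold enlargements cover all of them. The numbers $2rB$ and $\ell-2rB$, $1\le r\le s$, are at least $2B$ apart. An enlarged interval contains at most $3\rho/B+1\le4\rho/B$ of them. Hence the clearances in the subfamily sum to at least $Bs/8=m/8$.

Each corresponding tent is positive on at least $\rho/8$ gaps, and these sets of gaps are disjoint. Thus $S(Z)\ge m/64$. $\square$

**Theorem 3.1.** *Let $m$ be a multiple of $B$ with $C_1k\le m\le n/60$. For each of the three losses there is a nonrandomized, nondecreasing estimator $d$ such that*
$$\sup_{F\in\Theta_M}R(F,d)\le R_n^0-c\,\Psi''\Big(\frac m{n+2}\Big)\frac m{n^3}.$$

*Proof:* Use Lemma 3.3 with $b_0=n+2-14m$. Put $\nu_0=m+b_0$ and
$$h=\frac1{13m}\sum_{\nu=\nu_0}^{n+1}\frac{\nu}{n+1}\,h_\nu .$$
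The sum has $13m$ terms, so $|h|\le1$. Also, $h$ is nondecreasing between consecutive observations.

If $h_\nu(T)\ne0$, then (3.1) shows that the rank of $T$ among the $\nu$ points lies in $(m,14m]$. Fewer than $13m$ observations have been left out, and therefore
$$h(T)\neq0\ \Longrightarrow\ m<J\le27m .\tag{3.4}$$

Let $F\in\Theta_M$. A sample of size at most $n+2$ fails to be separated with probability at most $\binom{n+2}2M/G\le1/2$. Hence $ES(Z_{\nu+1})\ge m/128$ for at least $m$ values of $\nu$ in the sum.

Add (3.2) over $\nu$. The terms in $V$ telescope to a nonnegative number, because $V(Z_{\nu_0})=0$. The remaining terms contribute at least
$$\frac{m^2}{512}-\frac{78m^2}{B}\ge\frac{m^2}{1024}.$$
Consequently
$$E\big[\{(n+2)U-J\}h(T)\big]\ge c\,\frac mn .\tag{3.5}$$

Put $y=m/(n+2)$. For a small absolute constant $\alpha>0$, define $d$ by
$$\Psi'(d)=\Psi'(d_0)+\frac{\alpha\Psi''(y)}{n+2}\,h .$$
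By (3.4), $d_0\in[y,27y]$ wherever $h\ne0$. On $[y/2,28y]\subset(0,1/2)$, the ratio $\Psi''/\Psi''(y)$ lies between two positive absolute constants. For small $\alpha$, the function $d$ is therefore well defined, with
$$|d-d_0|\le \frac{C\alpha}{n+2}\le\frac1{2(n+2)}.$$
It is nondecreasing between observations. It is also nondecreasing across each observation, where $d_0$ jumps by $1/(n+2)$. At the observations we define $d$ by right continuity, and for samples with ties we take $d=d_0$.

By (2.2), (3.4) and (3.5),
$$R_n^0-R(F,d)=\frac{\alpha\Psi''(y)}{(n+2)^2}E\big[\{(n+2)U-J\}h(T)\big]-E\,l(d_0(T),d(T))\ge(c\alpha-C\alpha^2)\Psi''(y)\frac m{n^3}.$$
A sufficiently small $\alpha$ completes the proof. $\square$

**Remark 3.1.** Averaging $h$ over the permutations of the sample preserves every property used above. Thus $d$ may be taken to depend on the order statistics only.

## 4. The minimax risk

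We use the bound of Erdős and Rado (1952) in the form stated by Alon et al. (2019). Let $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{i+1}(x)=2^{\mathrm{twr}_i(x)}$. If $s>\kappa\ge2$, $q\ge 2$ and $\Gamma\ge\mathrm{twr}_\kappa(3sq\log_2q)$, then every colouring of the $\kappa$-subsets of $\{1,\dots,\Gamma\}$ with $q$ colours has a set of size $s$ all of whose $\kappa$-subsets have the same colour.

**Lemma 4.1.** *For each integer $\kappa\ge2$ there are an integer $\Gamma_\kappa$ with $\log^*\Gamma_\kappa\le C\kappa$ and a prior on $\Theta_{\Gamma_\kappa}$ with the following property. If $F$ has this prior and $z_1<\dots<z_q$ is a sample of size $q\le\kappa$ from $F$, then*
$$E\Big|E\{F(z_j)\mid z_1,\dots,z_q\}-\frac j{q+1}\Big|\le C2^{-\kappa},\qquad 1\le j\le q.\tag{4.1}$$

*Proof:* Put $\varepsilon=2^{-\kappa}$ and $L=\kappa^22^\kappa$. We first find random integers $1\le A_1<\dots<A_L\le\Gamma$ such that the laws of $A_I=(A_i)_{i\in I}$ and $A_{I'}$ are within $\varepsilon$ in $\ell^1$ whenever $|I|=|I'|\le\kappa$.

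For each such pair $(I,I')$, take an arbitrary function $f_{I,I'}$ from the $|I|$-subsets of $\{1,\dots,\Gamma\}$ into $[-1,1]$. There are at most $4^L$ pairs. Colour a $\kappa$-set by the values of all these functions on its initial segments of the appropriate lengths, rounded down to multiples of $\varepsilon4^{-L}$. This uses at most $(2\cdot4^L/\varepsilon+1)^{4^L}$ colours.

For a suitable $\Gamma=\Gamma_\kappa$ with $\log^*\Gamma\le C\kappa$, there is a homogeneous set of size $L+\kappa$. Its $L$ smallest elements form a sequence $A$ with
$$\sum_{I,I'}\{f_{I,I'}(A_I)-f_{I,I'}(A_{I'})\}\le\varepsilon .$$
By the finite-dimensional minimax theorem, there is one law for $A$ under which this holds in expectation for all choices of the functions. That law has the required property.

Let $F$ be uniform on the union of the intervals $((A_i-1)/\Gamma,A_i/\Gamma)$. Its density is at most $\Gamma$. With probability at least $1-\varepsilon$, the $q$ observations lie in distinct intervals, with indices $I=(i_1<\dots<i_q)$. Conditionally on this event, the sample is determined by $A_I$ and by independent uniform offsets within the intervals. Since $A$ is independent of $I$, the joint law of the sample and $I$ is then within $C\varepsilon$ of the product of its marginals.

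Finally, $|F(z_j)-i_j/L|\le1/L$ and $EF(z_j)=j/(q+1)$. It follows that
$$\big|E\big[f(z_1,\dots,z_q)\{F(z_j)-j/(q+1)\}\big]\big|\le C\varepsilon$$
for all measurable $f$ with $|f|\le1$. This is (4.1). $\square$

The next prior uses Lemma 4.1 inside cells that hold about $K$ observations each. The masses of the cells are randomized at every dyadic scale, so that the cell boundaries also reveal little.

**Lemma 4.2.** *Let $K$ be an integer with $5\le K\le n$ and $5K^4\Gamma_{2K}\le Mn$. Under $l_1$,*
$$\Delta_n(M)\le \frac C{nK}.$$

*Proof:* Put $N=n+1$, $Q=\lceil N/K\rceil$ and $Q_0=\min(Q,K^3)$.

*The prior.* Let $\xi_{r,s}$ be independent with density $p(x)$ proportional to $(1-x^2)^8$ on $[-1,1]$. Put $\alpha_r=1/\{40(r+1)^2\}$ and, for $1\le i\le Q$,
$$\theta_i=\sum_{0\le r\le\log_2Q}\alpha_r\,\xi_{r,\lceil i/2^r\rceil},\qquad w_i=\frac{e^{\theta_i}}{\sum_{i'}e^{\theta_{i'}}}.$$
Since $|\theta_i|\le1/20$, we have
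$$0.9\le Qw_i\le1.11,\qquad 0.45K\le Nw_i\le1.11K.\tag{4.2}$$

Place $Q$ consecutive cells in $(0,1)$. The first $Q_0$ have length $1/(4Q_0)$, and the others have length $3/(4Q)$. Cell $i$ receives mass $w_i$. In each of the first $Q_0$ cells, this mass is distributed according to an independent rescaled draw from the prior of Lemma 4.1 with $\kappa=2K$. In the other cells it is uniform.

The density is at most $5K^4\Gamma_{2K}/N\le M$ in the first group of cells and at most $1.48$ in the second. The prior is therefore carried by $\Theta_M$. We now bound the variables $e_j$ of Lemma 2.1.

*The cell boundaries.* Let $n_i$ be the number of points of $Z$ in cell $i$, and put $N_i=n_1+\dots+n_i$ and $W_i=w_1+\dots+w_i$. The likelihood factorizes. Hence, given $Z$, the vector of masses and the distributions within the individual cells are independent, and the posterior of the masses depends only on the counts. Define
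$$\eta_i=(N+1)E(W_i\mid Z)-N_i,\qquad \eta_0=0 .$$

The derivative of $\ln\prod_iw_i^{n_i}$ with respect to $\xi_{r,s}$ is $\alpha_r\sum(n_i-Nw_i)$, where the sum is over the dyadic block $\{i:\lceil i/2^r\rceil=s\}$. Integration by parts gives, for this block,
$$E\Big\{\sum(Nw_i-n_i)\,\Big|\,Z\Big\}=\alpha_r^{-1}E\Big\{\frac{p'}{p}(\xi_{r,s})\,\Big|\,Z\Big\}.$$
The variable $(p'/p)(\xi_{r,s})$ has a finite eighth moment. The set $\{1,\dots,i\}$ is a disjoint union of dyadic blocks, with at most one for each $r\le\log_2i$. Therefore $\|\eta_i\|_8\le C(1+\ln i)^3$. It follows that $H=\max_{i\ge1}i^{-1/3}|\eta_i|$ satisfies
$$EH^8\le C\sum_{i\ge1}i^{-8/3}(1+\ln i)^{24}\le C.\tag{4.3}$$

*A decomposition.* Suppose that $z_j$ lies in cell $i=i(j)$, and put $x=(j-N_{i-1})/(n_i+1)$. Write the posterior mean of $(U_j-W_{i-1})/w_i$ as $x+\delta_j$, so that $|\delta_j|\le1$. Posterior independence gives $e_j=f_j+g_j$, where
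$$f_j=-x+(1-x)\eta_{i-1}+x\eta_i,\qquad g_j=\delta_j\,(N+1)E(w_i\mid Z).$$

If $i=1$, then $x=j/(n_1+1)$. If $i>1$, then $j\ge n_1+1$. In both cases
$$|f_j|\le(1+H)\,i(j)^{1/3}\min\Big(1,\frac j{n_1+1}\Big).$$
By (4.2), $i(j)\le1+CNU_j/K$. Each fixed moment of $NU_j/j$ is bounded uniformly in $j$ and $N$, since $U_j$ is a uniform order statistic. The same holds for $K/(n_1+1)$, since $n_1$ is conditionally binomial with mean at least $0.45K$. Hölder's inequality and (4.3) now yield
$$\|f_j\|_4\le C\min\{j/K,(j/K)^{1/3}\}.$$
Hence
$$\sum_j\frac{\|f_j\|_4^2}{j^2}\le C\sum_{j\le K}K^{-2}+CK^{-2/3}\sum_{j>K}j^{-4/3}\le\frac CK.\tag{4.4}$$

Next, $|g_j|\le CK|\delta_j|$ by (4.2). Thus $\sum_{j>K^3}\|g_j\|_4^2/j^2\le C/K$.

Let $j\le K^3$. By (4.2) and binomial tail bounds, outside an event of probability at most $CK^3e^{-cK}$, the point $z_j$ lies in one of the first $Q_0$ cells and each of these cells contains at most $2K$ points. Apply (4.1) conditionally on the counts, and sum over the possible cells and the ranks within them. This gives
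$$E\delta_j^4\le E|\delta_j|\le CK^4e^{-cK}.$$
Therefore $\sum_{j\le K^3}\|g_j\|_4^2/j^2\le C/K$ as well. Combining these bounds with (4.4) and (2.3) proves the lemma. $\square$

We can now determine the order of $\Delta_n(M)$.

**Theorem 4.1.** *There are absolute constants $c,C,C_0>0$ such that, under the entropy loss $l_1$, for all $M\ge2$ and $n\ge C_0\log^*M$,*
$$\frac{c}{n\log^*(Mn)}\le\Delta_n(M)\le\frac{C}{n\log^*(Mn)} .$$
*In particular, for fixed $M\ge2$ and $n\to\infty$,*
$$\inf_d\sup_{F\in\Theta_M}R(F,d)=\frac{\ln(2\pi n)-2}{2n}-\Theta\Big(\frac1{n\log^*n}\Big).$$

*Proof:* For $n\ge4$ we have $k\le1+\max(\log^*M,\log^*n)$. Let $m$ be the least multiple of $B$ that is at least $C_1k$. If $C_0$ is large enough, then $m\le n/60$ and $k\le n$. Theorem 3.1 with $\Psi''(x)=x^{-2}$ gives
$$\Delta_n(M)\ge \frac c{nm}\ge \frac c{nk}.$$

For the upper bound, take $K=\lfloor c_1k\rfloor$ with a small absolute constant $c_1\le 1$. By Lemma 4.1, $\log^*(5K^4\Gamma_{2K})\le CK$. For all $k$ above an absolute constant, we thus have $K\ge5$ and $\log^*(5K^4\Gamma_{2K})<k$. Then $5K^4\Gamma_{2K}\le Mn$, and Lemma 4.2 applies. For the remaining $k$, the sample size is bounded by an absolute constant, and $\Delta_n(M)\le R_n^0$ suffices.

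The last assertion follows from (2.1). $\square$

The following result shows that the range of sample sizes in Theorem 4.1 is the right one, up to a constant factor.

**Theorem 4.2.** *There are absolute constants $c,C,C_0>0$ such that, for each of the losses $l_1,l_2,l_3$ and all $M\ge2$, $n\ge1$:*

(i) *if $n\ge C_0\log^*M$, then $\Delta_n(M)\ge cn^{-2}$;*

(ii) *if $\log^*M\ge C_0n$, then $0\le\Delta_n(M)\le C\exp(-c\log^*M)$.*

*Proof:* For (i), apply Theorem 3.1 with $m$ the largest multiple of $B$ not exceeding $n/60$.

For (ii), take $\kappa=\lfloor c_2\log^*M\rfloor$. Choose $c_2$ small and then $C_0$ large, so that $\Gamma_\kappa\le M$ and $\kappa\ge n+1$. Under the prior of Lemma 4.1,
$$\|e_j\|_4^2\le C(n+2)^22^{-\kappa/2}\le Ce^{-c\kappa}$$
for every $j$. Lemma 2.1 completes the proof. $\square$

**Remark 4.1.** Fix $M\ge2$ and use the loss $l_1$. By (2.1) and Theorem 4.1, the number of additional observations that $d_0$ needs to match the minimax risk over $\Theta_M$ at sample size $n$ is of exact order $n/(\ln n\,\log^*n)$.

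**Remark 4.2.** The constants produced by these proofs are far from optimal, and the estimator of Theorem 3.1 is not proposed for practical sample sizes. We have not shown that $n\log^*(Mn)\,\Delta_n(M)$ converges. For $l_2$ and $l_3$, Theorem 4.2 locates the transition but does not determine the exact order of $\Delta_n(M)$.
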